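# Functional Critics with Moving Features: From Realizability to Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration guarantees for realizable linear critics tie the policies together in advance: either all policies share the features, or all share the weights. We study functional critics in which both may change arbitrarily with the actor. Suppose that, for each ensemble of $d+1$ deterministic policies, the learner knows some $d$ features in which the ensemble's action-value function is linear. We show that this alone gives $\tilde O(d^2H^2\sqrt T)$ regret over $T$ episodes of horizon $H$, without Bellman completeness, coverage, or a simulator. The ensemble size is exact: with $d$ policies in place of $d+1$, every learner can need $2^{\Omega(H)}$ episodes. For a restricted actor class, only ensembles of the actors and their one-step combinations need to be represented.

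The proof has two parts. A structure theorem splits every such critic into a component with shared weights and a component with shared features. We then construct a trust metric from replayed transitions that bounds the evaluation error of every actor, and whose sum along any sequence of actors grows as $\sqrt T$. It follows that posterior sampling over functional critics has $\sqrt T$ Bayesian regret under every prior. It also follows that the data needed to keep a moving actor evaluated does not grow with the number of actor updates.

## 1 Introduction

An actor-critic method must evaluate a policy that keeps changing, and must decide which policy to try next. A **functional critic** addresses the first task by taking the policy as an input (Harb et al., 2020; Faccio et al., 2021). Bai et al. (2025) argue that it should also solve the second. A distribution over functional critics describes uncertainty about the whole return function, so sampling one critic and maximizing it ought to explore well.

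That argument has remained a heuristic. The convergence theorem of Bai et al. concerns stationary points, and assumes Bellman completeness and one weight vector shared by all policies. They leave calibrated functional uncertainty and a sample-based trust criterion open. We provide both for linear critics, together with an exploration guarantee, under realizability alone.

**Moving features.** If $Q^\pi=\langle\phi^\pi,\xi\rangle$ with shared weights, choosing an actor is a linear bandit. If $Q^\pi=\langle\psi,w^\pi\rangle$ with shared features, exploration is much harder, but is possible when this holds for all policies (Weisz et al., 2023). A critic that refits its representation to each actor has neither form built in. The usual measure of progress, a growing feature covariance, is then unavailable, because every new actor may bring new features. We determine how much such a critic must generalize across policies for exploration to be possible.

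**Trust through cross-policy training.** Bai et al. train each critic on all actors in an ensemble. Our analysis gives this practice a precise role. Checking each actor's own Bellman equation can leave every untried actor completely uncertain. Checking the equations that link *pairs* of actors makes the total uncertainty small.

**Contributions.**

1. **An exact threshold.** Exploration is sample-efficient if $d$ features can represent each ensemble of $d+1$ policies. It can be exponentially hard if they represent only ensembles of $d$ policies (Corollary 5 and Theorem 6).
2. **A calibrated trust metric.** We give error bars that hold for all actors simultaneously and sum to $\tilde O(\sqrt T)$ along any adaptive sequence of actors (Theorem 2).
3. **Posterior sampling from realizability.** Sampling one functional critic per episode and running its best actor has $\tilde O(\sqrt T)$ Bayesian regret for every prior (Theorem 4). To our knowledge, this is new even when all policies share the features.

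These guarantees are statistical. We do not claim computational efficiency.

## 2 Preliminaries

**MDP and Actors.** We consider an episodic MDP with horizon $H$, finite state sets $\mathcal S_1,\ldots,\mathcal S_H$, a finite action set $\mathcal A$, and a fixed initial state $s_1$. None of our upper bounds depends on the number of states or actions. Rewards are nonnegative and sum to at most $1$ along every path, from any state.

The actor class $\Pi$ is a finite set of Markov policies, possibly stochastic. It need not contain an optimal policy. We write $Q_h^\pi$ and $J(\pi)$ for action values and return, with $Q_{H+1}^\pi=0$. For a function $q$ at step $h$, let $q(s,\sigma)=\sum_a\sigma_h(a|s)q(s,a)$. A learner that runs $\pi_1,\ldots,\pi_T$ has regret

$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{\pi\in\Pi}J(\pi)-J(\pi_t)\Big).$$

**Relays and Ensembles.** For $\sigma,\pi\in\Pi$, the *relay* $(\sigma,\pi)$ lets $\sigma$ choose the next action and then follows $\pi$. Its value is

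$$Q_h^{\sigma\pi}(s,a)=\mathbb E\big[r_h+Q_{h+1}^\pi(s_{h+1},\sigma)\mid s_h=s,\ a_h=a\big].\tag{1}$$

In particular, $Q_h^{\pi\pi}=Q_h^\pi$. If $\Pi$ allows a separate choice of decision rule at each step, every relay value is the value of an actor.

An *ensemble of size $m$* is a probability distribution $p$ on at most $m$ relays. Its value is $Q_h^p=\sum_{\sigma,\pi}p(\sigma,\pi)Q_h^{\sigma\pi}$, the value of drawing one member and following it.

**Functional Critics.** A functional critic is a table $f=(f_h^{\sigma\pi})$ of real functions on $\mathcal S_h\times\mathcal A$, with $f_{H+1}=0$. We abbreviate $f_h^\pi=f_h^{\pi\pi}$ and write $\|f\|_\infty$ for the largest absolute value in the table. The predicted return is $J_f(\pi)=f_1^\pi(s_1,\pi)$. The true table is denoted by $Q$.

## 3 Methodology

Section 3.1 states our assumption and the structure it forces. Section 3.2 defines the trust metric, and Section 3.3 gives its guarantee. The proofs are in the appendices.

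### 3.1 Linear Critics with Moving Features

**Assumption 1 (Ensemble Realizability).** For every step $h$ and every ensemble $p$ of size $d+1$, the learner knows a map $\phi_h^p:\mathcal S_h\times\mathcal A\to\mathbb R^d$ such that
$$Q_h^p=\langle\phi_h^p,\theta_h^p\rangle$$
for some unknown $\theta_h^p\in\mathbb R^d$.

We impose no norm bound, no continuity in $p$, and no relation between the features or weights of different ensembles.

Shared features satisfy the assumption, so it covers linear MDPs (Jin et al., 2020) and linearly $Q^\pi$-realizable MDPs. Shared weights also satisfy it, when imposed on relays. This is the episodic form of the representation in Bai et al. (2025). Sums of the two forms satisfy it with the dimensions added. Our first result is a converse.

**Theorem 1 (Two Forms of Sharing).** *Under Assumption 1, the learner can construct, without data, maps $\varphi_h^{\sigma\pi}$ and $\psi_h$, each with at most $d$ coordinates, such that*
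$$Q_h^{\sigma\pi}=\langle\varphi_h^{\sigma\pi},\xi_h\rangle+\langle\psi_h,w_h^{\sigma\pi}\rangle\qquad\text{for all }h,\sigma,\pi.\tag{2}$$
*The unknown vector $\xi_h$ and the known map $\psi_h$ do not depend on the actors.*

Let $\mathcal W$ be the vector space of all tables of the form (2). Let $\mathcal W^0\subseteq\mathcal W$ consist of the tables whose step-$h$ entries lie in $\Psi_h$, the span of the coordinates of $\psi_h$. Set
$$k=\dim(\mathcal W/\mathcal W^0)\le dH.$$
When the features are shared, we may take $k=0$.

The dimension of $\mathcal W$ can be of order $dH|\Pi|^2$, and it need not be closed under Bellman backups. Theorem 1 therefore does not reduce the problem to a small linear bandit or to a linear MDP.

**Normalization.** By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. We apply it twice, to the sup norm and its quotient norm.

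- We choose a basis $\psi_h$ of $\Psi_h$ with entries in $[-1,1]$, such that the coordinate vector $w(q)$ of each $q\in\Psi_h$ satisfies $\|w(q)\|_\infty\le\|q\|_\infty$.
- We choose a linear map $\xi:\mathcal W\to\mathbb R^k$ with kernel $\mathcal W^0$ and $\|\xi(g)\|_\infty\le\|g\|_\infty$, such that each standard basis vector is the image of a table of norm one.

### 3.2 Cross-Policy Evaluation and the Trust Metric

Fix $T\ge1$ and $\delta\in(0,1]$, and set
$$\lambda=\frac1{dHT^2},\qquad L=\log_2(2dHT^3),\qquad \beta^2=dL+2\ln\frac{6H|\Pi|^2T}{\delta}.$$

We measure the correlation of residuals $\varepsilon_i$ with vectors $z_i$, called *instruments*, by
$$N_I(z_i;\varepsilon_i)=\Big\|\sum_{i\in I}z_i\varepsilon_i\Big\|_{(\lambda \mathbf I+\sum_{i\in I}z_iz_i^\top)^{-1}}.$$

Episode $i$ runs $\pi_i$ and produces $(s_{i,h},a_{i,h},r_{i,h})_{h\le H}$. Write $\psi_{i,h}=\psi_h(s_{i,h},a_{i,h})$ and
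$$D_{i,h}^{\sigma\pi}(f)=f_h^{\sigma\pi}(s_{i,h},a_{i,h})-f_{h+1}^\pi(s_{i,h+1},\sigma).$$
Thus $D_{i,h}^{\sigma\pi}(f)-r_{i,h}$ is the TD error for equation (1).

Each episode is stored with two further instruments, $x_i$ and $y_{i,h}$, defined below. Before episode $t$, we impose the following tests for all $h,\sigma,\pi$ and all intervals $I\subseteq[t-1]$:

$$N_I\big(\psi_{i,h};\ D_{i,h}^{\sigma\pi}(f)-r_{i,h}\big)\le\beta,\tag{T1}$$

$$N_I\big(y_{i,h};\ D_{i,h}^{\pi_i\pi}(f)-r_{i,h}\big)\le\beta,\tag{T2}$$

$$N_I\Big(x_i;\ J_f(\pi_i)-\sum_hr_{i,h}\Big)\le\sqrt H\beta.\tag{T3}$$

Test (T1) is a least-squares TD condition for each relay. Test (T2) pairs every actor with the behavior policy that collected the transition. Test (T3) compares predicted and observed returns.

**Definition 1 (Trust Metric).** Let $\mathcal V_t$ be the set of $[0,1]$-valued tables in $\mathcal W$ that pass the tests. Let $\mathcal K_t$ be the set of $g\in\mathcal W$ with $\|g\|_\infty\le1$ that pass the tests with all rewards replaced by zero and all right-hand sides doubled. Define
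$$\omega_t(\pi)=\max_{g\in\mathcal K_t}J_g(\pi).$$

The set $\mathcal K_t$ contains the difference of any two critics in $\mathcal V_t$. The metric $\omega_t$ uses neither rewards nor occupancy measures.

Once $\pi_t$ is chosen, we record the differences that matter most for it. With a fixed rule for ties, let
$$g_t\in\arg\max_{g\in\mathcal K_t}J_g(\pi_t),\qquad u_t\in\arg\max_{g\in\mathcal K_t\cap\mathcal W^0}J_g(\pi_t),$$
and set
$$x_t=\xi(g_t),\qquad y_{t,h}=w\big(u_{t,h+1}^{\pi_t}\big).\tag{3}$$
At $h=H$, the vector $y_{t,h}$ is empty and (T2) is vacuous.

### 3.3 Evaluation of a Moving Actor: Algorithm and Guarantee

> **Algorithm 1: Functional Actor-Critic with Cross-Policy Trust**
>
> For $t=1,\ldots,T$:
> 1. Let $f_t$ be the element of $\mathcal V_t$ of least Euclidean norm, or zero if $\mathcal V_t$ is empty.
> 2. Choose $\pi_t\in\Pi$ by any rule based on the past, possibly randomized.
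> 3. Compute the instruments (3).
> 4. Run $\pi_t$ for one episode and store it with its instruments.

**Theorem 2 (Calibration and Total Uncertainty).** *Let Assumption 1 hold. For any rule in line 2, with probability at least $1-\delta$,*
$$|J_{f_t}(\pi)-J(\pi)|\le\omega_t(\pi)\qquad\text{for all }t\le T,\ \pi\in\Pi,\tag{4}$$
*and*
$$\sum_{t=1}^T\omega_t(\pi_t)\le R_T:=60\,dH\beta\sqrt{(k+1)LT}.\tag{5}$$
*In particular, $R_T=\tilde O\big((dH)^{3/2}\sqrt{(d+\log|\Pi|)\,T}\big)$.*

The difficulty is that $g_t$ and $u_t$ have not been tested on episode $t$. We express them through tables that survive until later, and so have passed tests on that episode. Matching entire tables would cost a factor polynomial in $|\Pi|$. We instead match only $k$ coordinates of $g_t$, and at most $d$ coordinates of $u_t$ per step. The relay equations cancel the next-state terms of what remains, leaving an ordinary regression error.

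**Corollary 3 (Data Reuse).** *Choose $T$ with $R_T\le\epsilon T$, so that $T=\tilde O\big(d^3H^3(d+\log|\Pi|)/\epsilon^2\big)$ suffices. Let an optimizer propose any number of actors adaptively, and collect episodes with the current actor only while its trust metric exceeds $\epsilon$. With probability at least $1-\delta$, fewer than $T$ episodes are collected in total, and every proposed actor is evaluated to accuracy $\epsilon$.*

Proposing every actor in turn learns the entire return function on $\Pi$ within the same budget.

## 4 Exploration by Optimism and Posterior Sampling

We consider two rules for choosing the actor, each with fixed tie-breaking.

**Optimism** chooses $\pi_t$ to maximize $J_{f_t}(\pi)+\omega_t(\pi)$. It uses no transition model.

**Posterior sampling** starts from a prior over MDPs that satisfy Assumption 1 with the given features. In each episode, it draws a table $\tilde Q$ from the posterior of $Q$ and runs the actor that maximizes $J_{\tilde Q}$. This is the PSRL algorithm of Osband et al. (2013), with planning restricted to $\Pi$. It needs neither the decomposition (2) nor the tests, which enter only its analysis.

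**Theorem 4 (Exploration from Realizability).** *Let Assumption 1 hold.*

1. *Optimism satisfies $\mathrm{Reg}_T\le2R_T$ with probability at least $1-\delta$.*
2. *For every prior, posterior sampling satisfies $\mathbb E[\mathrm{Reg}_T]\le2R_T+3$, with $R_T$ evaluated at $\delta=1/T$.*

The second bound involves no entropy or dimension of the transition model.

When all deterministic policies are represented, the dependence on the actor class disappears.

**Corollary 5 (Global Optimality).** *Suppose Assumption 1 holds for the class of all deterministic Markov policies. The learner can construct a subclass on which both rules have regret $\tilde O(d^2H^2\sqrt T)$ against the optimal policy of the MDP, in the respective senses of Theorem 4. With shared features, the bound is $\tilde O\big((dH)^{3/2}\sqrt T\big)$.*

## 5 The Need for Cross-Policy Generalization

**Ensemble Size.** With $d$ features for $d$ policies, a critic can spend one feature on each policy and need not generalize at all. This is exactly the point at which exploration can fail.

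**Theorem 6 (Sharpness).** *For all $d\ge2$ and $n\ge1$, there is a family of deterministic MDPs with two actions and horizon $H=2n$ with the following properties.*

1. *For the class of all deterministic Markov policies, Assumption 1 holds with ensembles of size $d$ in place of $d+1$. The feature maps are the same throughout the family.*
2. *For every $T\le2^{n-1}$, every learner has expected regret at least $T/2$ on some member of the family.*

**Separate Critics.** The cross-policy tests matter even for one shared feature. Take $H=2$, actions $1,\ldots,n$, and zero rewards. The first action $j$ leads to state $j$. Let $\psi_1\equiv1$ and $\psi_2(j,a)=\mathbf 1\{a\ne j\}$, and let actor $\pi^{(l)}$ always play $l$.

Consider $(\psi_1,\psi_2)$ as a standard critic for $\pi^{(l)}$. It predicts return $1$, while the true return is $0$. On an episode of any other actor $\pi^{(j)}$, its TD errors are
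$$\psi_1(s_1,j)-\psi_2(j,l)=0\qquad\text{and}\qquad\psi_2(j,j)=0.$$
If the actors are run in turn, error bars based on each actor's own TD errors thus have total length $n$. Theorem 2 gives total length $\tilde O(\sqrt n)$ from the same data.

## 6 Related Work

### 6.1 Policy-Conditioned Critics

Harb et al. (2020) and Faccio et al. (2021) developed value functions that take a policy as input. Bai et al. (2025) introduced the linear functional representation, a trust rule for refreshing the behavior policy, and the posterior-sampling interpretation that we study. Their analysis is discounted and concerns gradient convergence. Ours is episodic and concerns returns. Our results do not analyze their neural implementation.

### 6.2 Exploration under Linear Realizability

The closest result is that of Weisz et al. (2023). They assume shared features for all Markov policies, and learn to skip states where actions barely matter. They need $\tilde O(d^7H^{11}/\epsilon^2)$ steps for per-step rewards in $[0,1]$. In those units, Corollary 3 applied to the class of Corollary 5 gives $\tilde O(d^3H^6/\epsilon^2)$ steps for shared features and $\tilde O(d^4H^7/\epsilon^2)$ for moving features. We assume that the feature maps are known in full, whereas their learner sees features only at visited states.

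Two of their ideas precede ours: modifying policies reveals further linear functions, and shrinking the set of plausible weights measures progress. Their modifications are arbitrary and state-dependent, while ours are relays within $\Pi$.

| Work | Features | Weights | Further requirement | Guarantee |
|---|---|---|---|---|
| Bai et al. (2025) | vary | shared | Bellman completeness | stationarity |
| Weisz et al. (2023); Mhammedi (2025) | shared | vary | all policies realizable | near-optimal policy |
| Ke et al. (2026) | shared | vary | all policies realizable; deterministic transitions | $\sqrt T$ regret |
| This work | vary | vary | ensembles of $d+1$ relays realizable | $\sqrt T$ regret |

Mhammedi (2025) is oracle-efficient, and Ke et al. (2026) run in polynomial time. Karimi and Tan (2025) prove computational hardness when only a restricted policy class is realizable. Offline results use coverage together with realizability of all policies (Tkachuk et al., 2024) or of replacement policies (*Safe to Switch*, 2026).

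### 6.3 Posterior Sampling and Proof Techniques

Standard bounds for PSRL depend on the size or dimension of the model class (Osband et al., 2013; Osband and Van Roy, 2014). Our passage from confidence bounds to Bayesian regret is due to Russo and Van Roy (2014).

The maximal-rank argument in Theorem 1 is the classical one of Flanders (1962). Testing TD errors against instruments goes back to Bradtke and Barto (1996), and exploring through average Bellman errors to Jiang et al. (2017). Lemma 7 uses the optimal designs of Kiefer and Wolfowitz (1960).

## 7 Conclusion

A linear functional critic supports sample-efficient exploration once it can represent ensembles with more members than it has features. Under this condition, cross-policy evaluation gives calibrated uncertainty, a bounded need for fresh data, and regret guarantees for optimism and posterior sampling. Three questions remain.

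- **Computation:** The sets $\mathcal V_t$ and $\mathcal K_t$ are convex, but their descriptions grow with the actor class and the state space. Which classes admit efficient implementations?
- **Approximate posteriors:** Theorem 4 uses an exact posterior. When does a finite trained ensemble suffice?
- **Nonlinear critics:** What replaces Theorem 1 beyond linear representations?

## Appendix A. Proof of Theorem 1

Fix $h$ and index relays by $z\in\Pi^2$. Let $\mathcal U$ be the vector space of families $F=(F^z)$ of functions on $\mathcal S_h\times\mathcal A$ such that $\sum_zp_zF^z$ is linear in $\phi_h^p$ for every ensemble $p$ of size $d+1$. This space is known to the learner and contains $(Q_h^z)_z$. For $c\in\mathbb R^{\Pi^2}$, define a linear map on $\mathcal U$ by
$$E_cF=\sum_zc_zF^z.$$

**Step 1: Every $E_c$ has rank at most $d$.** In fixed bases, each $(d+1)\times(d+1)$ minor of $E_c$ is a homogeneous polynomial of degree $d+1$ in $c$.

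Choose any set of at most $d+1$ variables and set the others to zero. The restricted polynomial vanishes on the probability simplex, because $E_p$ maps into a space of dimension at most $d$. By homogeneity it vanishes on the positive orthant, so it is identically zero.

Every monomial involves at most $d+1$ variables and therefore survives one such restriction. Hence all coefficients of the minor are zero.

**Step 2: Splitting at a point of maximal rank.** Choose $c_0$ for which $E_{c_0}$ has maximal rank $r\le d$, and let $\Psi_h$ be its image. Choose $F_1,\ldots,F_r\in\mathcal U$ whose images form a basis of $\Psi_h$. We claim that
$$E_c(\ker E_{c_0})\subseteq\Psi_h\qquad\text{for every }c.$$

Otherwise, some $F\in\ker E_{c_0}$ makes $E_{c_0}F_1,\ldots,E_{c_0}F_r,E_cF$ linearly independent. For small $\eta\ne0$, the vectors
$$E_{c_0+\eta c}F_1,\ \ldots,\ E_{c_0+\eta c}F_r,\qquad \eta^{-1}E_{c_0+\eta c}F=E_cF$$
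are still independent. This contradicts the maximality of $r$.

Finally, write $(Q_h^z)_z=\sum_{j\le r}\xi_{h,j}F_j+F'$ with $F'\in\ker E_{c_0}$. Applying the claim to coordinate vectors $c$ shows that every entry of $F'$ lies in $\Psi_h$. This is (2) with $\varphi_h^z=(F_1^z,\ldots,F_r^z)$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Standard Bounds

The quantity $N_I(z_i;\varepsilon_i)$ is a seminorm in $\varepsilon$, and is at most $(\sum_{i\in I}\varepsilon_i^2)^{1/2}$. By Cauchy–Schwarz, for every vector $v$,
$$\Big|\sum_{i\in I}\langle v,z_i\rangle\varepsilon_i\Big|\le N_I(z_i;\varepsilon_i)\Big(\lambda\|v\|_2^2+\sum_{i\in I}\langle v,z_i\rangle^2\Big)^{1/2}.\tag{6}$$

Let $z_1,\ldots,z_T\in[-1,1]^j$ and $\Lambda_t=\lambda\mathbf I+\sum_{i<t}z_iz_i^\top$. Then $\ln\det(\Lambda_{T+1}/\lambda)\le j\ln(1+T/\lambda)\le jL$. With this estimate, Theorem 1 and Lemma 11 of Abbasi-Yadkori et al. (2011) give the following two facts.

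First, suppose the $z_i$ are predictable and the $\varepsilon_i$ are conditionally mean-zero and $1$-sub-Gaussian. Then, with probability at least $1-\delta'$,
$$N_{[t]}(z_i;\varepsilon_i)^2\le jL+2\ln(1/\delta')\qquad\text{for all }t\le T.\tag{7}$$

Second, for every sequence,
$$\sum_{t\le T}\min\big\{1,\|z_t\|_{\Lambda_t^{-1}}^2\big\}\le2jL.\tag{8}$$

### B.2 Calibration

The actor $\pi_i$ and the instruments $x_i,y_{i,h}$ are fixed before episode $i$.

By (1), the residuals of $Q$ in (T1) and (T2) have mean zero given everything up to $(s_{i,h},a_{i,h})$. The residual of $Q$ in (T3) has mean zero at the start of the episode. Each lies conditionally in an interval of length at most $2$, so each is $1$-sub-Gaussian.

Apply (7) to every test and every starting point of $I$, with $\delta'=\delta/(6H|\Pi|^2T)$. There are at most $3H|\Pi|^2T$ applications. The instruments have dimension at most $d$ in (T1) and (T2), and at most $dH$ in (T3). Thus, with probability at least $1-\delta/2$, we have $Q\in\mathcal V_t$ for all $t$.

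On this event, the triangle inequality gives $\pm(f_t-Q)\in\mathcal K_t$. This proves (4).

### B.3 Representation by Surviving Vectors

In the next lemma and its applications, $\mathsf E$ denotes an auxiliary finite average, taken with all data held fixed.

**Lemma 7.** *Let $0\le j\le dH$. Let $[-1,1]^j\supseteq B_1\supseteq\cdots\supseteq B_T$ be compact sets containing $\mathbf e_1/T,\ldots,\mathbf e_j/T$, and let $z_t\in B_t$. Then $[T]$ can be partitioned into at most $\max\{1,jL\}$ intervals with the following property.*

*For each interval $I$ with last element $\tau$, there are a finitely supported random vector $Y\in B_\tau$ and real functions $\alpha_t$ of $Y$, for $t\in I$, such that:*

*(a) $\mathsf E[\alpha_tY]=z_t$ and $\mathsf E|\alpha_t|\le\sqrt{5j}$.*

*(b) If real functions $\varepsilon_t$ of $Y$ always satisfy $N_{I\setminus\{\tau\}}(z_t;\varepsilon_t)\le b$, then*
$$\Big|\sum_{t\in I\setminus\{\tau\}}\mathsf E[\alpha_t\varepsilon_t]\Big|\le b\sqrt{5j|I|}.$$

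*Proof.* For $j=0$, take one interval and $\alpha_t=0$. For $j\ge1$, let $\Phi_t$ be the largest determinant on the convex hull of $\{yy^\top:y\in B_t\}$. This sequence is nonincreasing.

All these matrices have trace at most $j$, so $\Phi_1\le1$. The uniform distribution on the vectors $\mathbf e_i/T$ gives $\Phi_T\ge(jT^2)^{-j}$. Group the times by the value of $\lfloor\log_2(1/\Phi_t)\rfloor$. This gives at most $1+j\log_2(jT^2)\le jL$ intervals, and within each one $\Phi_t\le2\Phi_\tau$.

Choose $Y\in B_\tau$ so that $M=\mathsf E[YY^\top]$ has determinant $\Phi_\tau$. For $t\in I$ and $z\in B_t$, the matrix $(jM+zz^\top)/(j+1)$ is feasible at time $t$. Hence
$$\Big(\frac j{j+1}\Big)^j\Big(1+\frac{\|z\|_{M^{-1}}^2}{j}\Big)\Phi_\tau\le2\Phi_\tau.$$
Since $(1+1/j)^j<3$, we obtain $\|z\|_{M^{-1}}^2\le5j$. Applying this to each $\mathbf e_i/T$ gives $\operatorname{tr}M^{-1}\le5j^2T^2$, and so $\lambda\operatorname{tr}M^{-1}\le5j$.

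Set $\alpha_t=z_t^\top M^{-1}Y$. Then $\mathsf E[\alpha_tY]=z_t$ and $\mathsf E\alpha_t^2=\|z_t\|_{M^{-1}}^2\le5j$, which proves (a).

For (b), apply (6) with $v=M^{-1}Y$ and then Jensen's inequality. The sum is at most
$$b\Big(\lambda\operatorname{tr}M^{-1}+\sum_{t\in I\setminus\{\tau\}}\mathsf E\alpha_t^2\Big)^{1/2}\le b\sqrt{5j|I|}.\qquad∎$$

### B.4 Total Uncertainty

The sets $\mathcal K_t$ are compact, convex, symmetric, and decreasing in $t$. They contain every $g\in\mathcal W$ with $\|g\|_\infty\le1/T$, because each test statistic of such a table is at most $2/\sqrt T\le2\beta$.

Write $\mathcal K_t^0=\mathcal K_t\cap\mathcal W^0$ and $\omega_t^0=J_{u_t}(\pi_t)\ge0$.

We use two facts about a partition of $[T]$ into at most $P$ intervals. First, $\sum_I\sqrt{|I|}\le\sqrt{PT}$. Second, the number of last elements is at most $\min\{P,T\}\le\sqrt{PT}$.

**Step 1: Removing the shared weights.** Suppose $k\ge1$. By the normalization in Section 3.1, Lemma 7 applies to $B_t=\xi(\mathcal K_t)$ and $z_t=x_t$.

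On an interval $I$ with last element $\tau$, choose for each value of $Y$ a table $g\in\mathcal K_\tau$ with $\xi(g)=Y$. For $t\in I$, part (a) and the inclusion $\mathcal K_\tau\subseteq\mathcal K_t$ give
$$g_t-\mathsf E[\alpha_tg]\in(1+\sqrt{5k})\,\mathcal K_t^0.$$
Therefore
$$\omega_t(\pi_t)\le\mathsf E[\alpha_tJ_g(\pi_t)]+(1+\sqrt{5k})\,\omega_t^0.$$

Every $g\in\mathcal K_\tau$ passes the reward-free test (T3) on $I\setminus\{\tau\}$. Part (b) thus applies to $\varepsilon_t=J_g(\pi_t)$ with $b=2\sqrt H\beta$. At last elements we use $\omega_\tau(\pi_\tau)\le1$. Summing over the intervals gives
$$\sum_t\omega_t(\pi_t)\le\sqrt{kLT}+2\sqrt5\,k\beta\sqrt{HLT}+(1+\sqrt{5k})\sum_t\omega_t^0.\tag{9}$$
If $k=0$, then $\mathcal K_t=\mathcal K_t^0$ and (9) holds with equality.

**Step 2: Telescoping along each episode.** By the definition of $D$,
$$\omega_t^0=\sum_{h=1}^HD_{t,h}^{\pi_t\pi_t}(u_t)+\sum_{h=1}^H\Big(u_{t,h}^{\pi_t}(s_{t,h},\pi_t)-u_{t,h}^{\pi_t}(s_{t,h},a_{t,h})\Big).\tag{10}$$
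The table $u_t$ is fixed before episode $t$. The terms of the second sum are therefore martingale differences, each lying conditionally in an interval of length $2$. By Azuma–Hoeffding, with probability at least $1-\delta/2$, their total over all $t$ and $h$ is at most
$$\sqrt{2HT\ln(2/\delta)}\le\beta\sqrt{HT}.$$

**Step 3: Cancelling the next-state term.** Fix $h$, and apply Lemma 7 to
$$B_t=\{w(g_{h+1}^\pi):g\in\mathcal K_t^0,\ \pi\in\Pi\},\qquad z_t=y_{t,h}.$$
The dimension is at most $d$, and is zero when $h=H$. The sets contain each $\mathbf e_i/T$: take the table whose step-$(h+1)$ entries equal the $i$th coordinate of $\psi_{h+1}/T$ and whose other entries vanish.

On an interval $I$ with last element $\tau$, choose for each value of $Y$ a pair $(g,\pi)\in\mathcal K_\tau^0\times\Pi$ with $w(g_{h+1}^\pi)=Y$. Part (a) gives the identity of functions
$$u_{t,h+1}^{\pi_t}=\mathsf E[\alpha_t\,g_{h+1}^\pi]\qquad(t\in I).$$
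Define
$$v_t=u_{t,h}^{\pi_t\pi_t}-\mathsf E[\alpha_t\,g_h^{\pi_t\pi}]\in\Psi_h.$$
With $\kappa=1+\sqrt{5d}$, we have $\|v_t\|_\infty\le\kappa$.

Every relay in this definition lets the same actor $\pi_t$ choose the next action. The next-state terms therefore cancel, and for **every** episode $i$,
$$v_t(s_{i,h},a_{i,h})=D_{i,h}^{\pi_t\pi_t}(u_t)-\mathsf E\big[\alpha_tD_{i,h}^{\pi_t\pi}(g)\big].\tag{11}$$

**Step 4: Bounding the regression term.** Both $u_t$ and $g$ belong to $\mathcal K_t$. Use (11) for $i<t$, and apply the reward-free test (T1) on $[t-1]$ with $\sigma=\pi_t$. The triangle inequality gives
$$N_{[t-1]}\big(\psi_{i,h};\ v_t(s_{i,h},a_{i,h})\big)\le2\kappa\beta.$$

Let $\Lambda_t=\lambda\mathbf I+\sum_{i<t}\psi_{i,h}\psi_{i,h}^\top$. The left-hand side equals $\|(\Lambda_t-\lambda\mathbf I)w(v_t)\|_{\Lambda_t^{-1}}$. Hence
$$\|w(v_t)\|_{\Lambda_t}\le2\kappa\beta+\sqrt\lambda\,\|w(v_t)\|_2\le2\kappa\beta+\kappa\sqrt{\lambda d}\le3\kappa\beta.$$
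Together with $\|v_t\|_\infty\le\kappa$, this yields
$$|v_t(s_{t,h},a_{t,h})|\le3\kappa\beta\min\big\{1,\|\psi_{t,h}\|_{\Lambda_t^{-1}}\big\}.$$
By (8) and Cauchy–Schwarz,
$$\sum_t|v_t(s_{t,h},a_{t,h})|\le3\kappa\beta\sqrt{2dLT}\le14\,d\beta\sqrt{LT}.\tag{12}$$

**Step 5: Bounding the surviving critics.** Every $g\in\mathcal K_\tau$ passes the reward-free test (T2) on $I\setminus\{\tau\}$, for every $\pi$. Part (b) therefore applies to $\varepsilon_t=D_{t,h}^{\pi_t\pi}(g)$ with $b=2\beta$. Summing over at most $dL$ intervals gives
$$\sum_I\Big|\sum_{t\in I\setminus\{\tau\}}\mathsf E\big[\alpha_tD_{t,h}^{\pi_t\pi}(g)\big]\Big|\le2\sqrt5\,d\beta\sqrt{LT}.\tag{13}$$

Now use (11) with $i=t$, except at last elements, where we use $|D_{t,h}^{\pi_t\pi_t}(u_t)|\le2$. With (12) and (13), this gives
$$\sum_tD_{t,h}^{\pi_t\pi_t}(u_t)\le(14+2\sqrt5+2)\,d\beta\sqrt{LT}\le21\,d\beta\sqrt{LT}.$$

**Step 6: Combining the bounds.** Summing over $h$ in (10) gives $\sum_t\omega_t^0\le22\,dH\beta\sqrt{LT}$ on the event of Step 2. Substitute this into (9), using
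$$1+\sqrt{5k}\le\sqrt{6(k+1)}\qquad\text{and}\qquad k\sqrt H\le dH\sqrt{k+1}.$$
The resulting constant is $1+2\sqrt5+22\sqrt6<60$, which proves (5). The events of Section B.2 and Step 2 hold together with probability at least $1-\delta$. ∎

## Appendix C. Proofs of the Data-Reuse and Exploration Results

### C.1 Proof of Corollary 3

The collected episodes form a run of Algorithm 1. If there are fewer than $T$, extend the run arbitrarily for the analysis.

On the event of Theorem 2, collecting $T$ episodes would give $\sum_t\omega_t(\pi_t)>\epsilon T\ge R_T$, which contradicts (5). So fewer than $T$ are collected. Collection for each proposed actor therefore ends with its trust metric at most $\epsilon$, and (4) gives the stated accuracy. ∎

### C.2 Proof of Theorem 4

Let $\pi^\star$ maximize $J$ over $\Pi$, with the same tie-breaking as the learner. Set $U_t(\pi)=J_{f_t}(\pi)+\omega_t(\pi)\in[0,2]$. On the event of Theorem 2,
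$$J(\pi)\le U_t(\pi)\le J(\pi)+2\omega_t(\pi)\qquad\text{for all }t,\pi.$$

**Optimism.** Here $J(\pi^\star)\le U_t(\pi^\star)\le U_t(\pi_t)\le J(\pi_t)+2\omega_t(\pi_t)$. Summing and applying (5) proves the claim.

**Posterior sampling.** Given the history before episode $t$, the function $U_t$ is fixed, and $\pi_t$ and $\pi^\star$ have the same distribution. Thus $\mathbb E\,U_t(\pi_t)=\mathbb E\,U_t(\pi^\star)$, and
$$\mathbb E[\mathrm{Reg}_T]=\mathbb E\sum_t\Big(J(\pi^\star)-U_t(\pi^\star)+U_t(\pi_t)-J(\pi_t)\Big).$$

Conditionally on the true MDP, posterior sampling is a valid rule for line 2 of Algorithm 1, so Theorem 2 applies. The sum is at most $2R_T$ on its event, and at most $3T$ otherwise. Taking $\delta=1/T$ completes the proof. ∎

### C.3 Proof of Corollary 5

Start with a set $\Pi_{H+1}$ containing one arbitrary deterministic policy. For $h=H,\ldots,1$, construct $\Pi_h$ as follows.

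For each $\pi\in\Pi_{h+1}$, consider the $[0,1]$-valued functions that are linear in the step-$h$ features of the single relay $(\pi,\pi)$. They include $Q_h^\pi$. By a volume comparison, they have a $1/T$-net in the sup norm of size at most $(1+2T)^d$. For each $q$ in this net, add to $\Pi_h$ a deterministic policy that is greedy for $q$ at step $h$ and equals $\pi$ at all other steps.

Set $\Pi=\Pi_1$. Then $\log|\Pi|\le dH\log(1+2T)$, and $\Pi$ inherits Assumption 1.

Follow the branch on which $\|q-Q_h^\pi\|_\infty\le1/T$ at every stage, and call the final policy $\hat\pi$. Since $Q_h^\pi$ depends only on the decision rules after step $h$,
$$\max_aQ_h^{\hat\pi}(s,a)-Q_h^{\hat\pi}(s,\hat\pi)\le2/T\qquad\text{for all }h,s.$$
Backward induction shows that $\hat\pi$ is $2H/T$-optimal. Regret against the optimal policy therefore exceeds $\mathrm{Reg}_T$ by at most $2H$.

Finally, $\beta^2=\tilde O(dH)$. Theorem 4 gives the general bound using $k\le dH$, and the shared-feature bound using $k=0$. ∎

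## Appendix D. Proof of Theorem 6

**Construction.** The family is indexed by $l\in\{0,1\}^n$, and the actions are $0$ and $1$.

During the first $n$ steps, the state is the string of earlier actions. After step $n$, the process enters a state *live* if the full string equals $l$, and a state *dead* otherwise. At step $n+j$, the process remains live if it is live and plays $l_j$. In all other cases it is dead from then on.

The only reward is $1$, for playing $l_n$ in the live state at step $2n$. The optimal return is $1$.

**Realizability.** For $h>n$, every action-value function vanishes outside the two pairs $(\text{live},0)$ and $(\text{live},1)$. Their two indicators represent every ensemble.

For $h\le n$, each relay value is the value of a deterministic Markov policy. Define the *key* of that policy to be its $n$ actions at the live states. The key does not depend on $l$.

In MDP $l$, the policy's step-$h$ value is zero unless its key equals $l$. If its key does equal $l$, the value vanishes outside the single pair $(s,a)$ that spells the first $h$ bits of the key. In every member of the family, the value is thus a multiple of the indicator of the pair determined by the key. The value of an ensemble of size $d$ lies in the span of at most $d$ such known indicators.

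**Lower bound.** Draw $l$ uniformly and fix the learner's internal randomness. Consider a reference environment that always enters the dead state after step $n$. In $T$ episodes there, the learner tries at most $T$ strings in the first $n$ steps.

If $l$ is not among these strings, the interaction with MDP $l$ is identical to the reference interaction, and no reward is collected. This has probability at least $1-T2^{-n}\ge1/2$. The expected regret, averaged over $l$, is therefore at least $T/2$, and the same holds for some fixed $l$. ∎
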